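\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\usepackage{amssymb,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathrm{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Risk}{\mathfrak{R}}
\newcommand{\done}{\hfill$\blacksquare$\medskip}

\begin{document}

\title{Minimax Bounds for Domain Adaptation\\ with Sources of Unknown Relevance:\\ the $n^{-3/4}$ Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we determine the minimax rate of domain adaptation with multiple sources when the learner is not told which sources are relevant. There are $K$ sources with $n$ samples each and a target with $N$ samples. A constant fraction of the sources lies within $\delta$ of the target in the integral probability metric, and the others have arbitrary distributions. For function classes with uniform entropy number $d$, the minimax excess risk is, up to logarithmic factors,
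\[
\min\Big\{1,\ \sqrt{\frac dN},\ \ \delta+\sqrt{\frac d{Kn}}+\Big(\frac d{Kn^2}\Big)^{1/4}+\frac1{\sqrt N}+\frac1{(n^2N)^{1/6}}+\frac1{n^{3/4}}\Big\}.
\]
In particular, a target sample whose size does not depend on $d$ or $K$ gives an error polynomially smaller than $n^{-1/2}$, the accuracy to which one source determines even one risk. The improvement stops at $n^{-3/4}$. This threshold is a property of the metric: it moves to $n^{-1}$ if the relevant sources have the same distribution as the target. The optimal learner uses the sources to build partitions of the function class and averages the empirical target risks within their cells.
\end{abstract}

\section{Introduction}

A generalization bound for domain adaptation says how well the risks on a target domain can be estimated with the help of samples from other domains \citep{Crammer08,BenDavid10}. For multiple sources, \citet{Zhang13} bounded the error of a weighted empirical risk by a sampling term plus $\sum_kw_kD_\F(S_k,T)$, where $D_\F$ is the integral probability metric of the loss class $\F$. Suppose that there are $K$ sources with $n$ samples each, and that a constant fraction of them satisfy $D_\F(S_k,T)\le\delta$. With equal weights on these sources, their Theorem 5.1 gives an error of order
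\begin{equation}\label{eq:oracle}
\delta+\sqrt{d/(Kn)},
\end{equation}
where $d$ is the uniform entropy number of $\F$.

To choose these weights one must know which sources are close to the target. Usually the only evidence about this is a target sample, whose size $N$ is too small for learning from it alone. Thus the basic question behind \eqref{eq:oracle} is how much of it can be attained from data.

The existing answers add to \eqref{eq:oracle} one of three costs. Estimating the distances costs $\sqrt{d/n}+\sqrt{d/N}$ \citep{Konstantinov19}. Selecting the weights on the target sample costs $\sqrt{K/N}$ \citep{Mansour21}. Treating the irrelevant sources as adversarial costs $n^{-1/2}$, if they are a minority \citep{Qiao18,Jain20}. The last cost looks like a natural limit, because $n$ samples do not reveal a shift of less than $n^{-1/2}$ in any given risk. We show that it is not the limit, and we find the correct rate.

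\subsection{Overview of Main Results}

We prove upper and lower bounds that agree up to logarithmic factors for all values of $d,K,n,N$ and $\delta$ (Theorems \ref{thm:upper} and \ref{thm:lower}). They have three consequences:
\begin{itemize}
\item Sources with about $\varepsilon^{-4/3}$ samples each suffice for excess risk $\varepsilon$. About $\varepsilon^{-10/3}$ target samples are then enough, however complex the class is.
\item With substantially smaller sources there is no benefit in the worst case: the learner needs about $d/\varepsilon^2$ target samples, as if it had no sources.
\item The condition $D_\F(S_k,T)=0$ is statistically weaker than equality of distributions. Under equality, the threshold on the source size falls from $\varepsilon^{-4/3}$ to $\varepsilon^{-1}$ (Theorem \ref{thm:match}). The bound \eqref{eq:oracle} does not see this difference.
\end{itemize}
The upper bounds hold for arbitrary bounded function classes and are attained by one learner, which is not given $\delta$. The lower bounds rest on a method for choosing irrelevant sources that erase the information carried by the relevant ones.

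\subsection{Organization of the Paper}

Section \ref{sec:setup} states the problems, and Section \ref{sec:est} constructs the estimator. Section \ref{sec:close} (resp.\ Section \ref{sec:match}) gives the bounds when the relevant sources are close to the target (resp.\ match it). Section \ref{sec:prior} compares them with earlier work, and Section \ref{sec:concl} concludes. The proofs are in the appendices.

\section{Problem Setup}\label{sec:setup}

Let $\F$ be a class of loss functions $f:\mathcal Z\to[0,1]$, under the usual measurability conventions. For $1\le k\le K$ we observe $n$ i.i.d.\ samples from a source distribution $P_k$. We also observe $N$ i.i.d.\ samples from the target distribution $Q$. All samples are independent. We write $\E^{(S_k)}f$ and $\E^{(T)}f$ for the expectations under $P_k$ and $Q$. A learner, possibly randomized, returns $\widehat f\in\F$, and its excess risk is $\E^{(T)}\widehat f-\inf_{f\in\F}\E^{(T)}f$.

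Throughout, $\alpha\in(0,1/2]$ is fixed and $K\ge1/\alpha$. The letters $c,C$ denote positive absolute constants, and $C_\alpha$ depends only on $\alpha$.

\subsection{Domain Adaptation with Close Sources}

The integral probability metric is
\[
D_\F(S_k,T):=\sup_{f\in\F}\big|\E^{(S_k)}f-\E^{(T)}f\big|.
\]
Our main setting is given, for $\delta\in[0,1]$, by the condition
\begin{equation}\tag{$\mathrm C_\delta$}
D_\F(S_k,T)\le\delta\quad\text{for at least $\lfloor\alpha K\rfloor$ indices $k$.}
\end{equation}
We call these sources \emph{relevant}. Their indices are unknown, and nothing is assumed about the other $P_k$. By Markov's inequality, $(\mathrm C_\delta)$ holds with $\delta=\min\{1,2\sum_kw_kD_\F(S_k,T)\}$ for every probability vector $\mathbf w$ with $\max_kw_k\le1/(2\alpha K)$.

\subsection{Domain Adaptation with Matching Sources}

For comparison we also consider the stronger condition
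\begin{equation}\tag{M}
P_k=Q\quad\text{for at least $\lfloor\alpha K\rfloor$ indices $k$.}
\end{equation}
Under (M), ``relevant'' refers to these sources, and we put $\delta=0$.

\subsection{Uniform Entropy Number and Minimax Risk}

\begin{definition}
Let $d\ge1$ be an integer and let $\xi\ge0$. The class $\F$ has \emph{uniform entropy number at most $d$ at radius $\xi$} if, for all $m\le Kn+N$ and $z_1,\dots,z_m\in\mathcal Z$, there is a cover $\F_0\subset\F$ with $|\F_0|\le2^d$ such that every $f\in\F$ has some $f^\circ\in\F_0$ with $\frac1m\sum_i|f(z_i)-f^\circ(z_i)|\le\xi$.
\end{definition}

A class of at most $2^d$ functions has this property with $\xi=0$. By Sauer's lemma, so does a binary class of VC dimension $V\ge1$, with $d=O(V\ln(Kn+N))$.

\begin{definition}
The minimax risk $\Risk_\delta$ is the infimum of all $\varepsilon$ with the following property. For every class of at most $2^d$ functions there is a learner whose excess risk is at most $\varepsilon$ with probability at least $3/4$, whenever $(\mathrm C_\delta)$ holds. The minimax risk $\Risk_{\mathrm M}$ is defined in the same way with {\rm(M)} in place of $(\mathrm C_\delta)$.
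\end{definition}

\section{Smoothed Empirical Risk}\label{sec:est}

The empirical target risks overfit because there are too many of them. Averaging them within the cells of a coarse partition of $\F$ removes the overfitting, and it introduces little bias if functions in one cell have similar risks. We use the sources to find such partitions.

Assume $n\ge8$ and put
\[
b:=\lfloor n/8\rfloor,\qquad a:=\min\{K,\lceil20/\alpha\rceil\}.
\]
The parameters are an integer $1\le s\le\min\{b,K/a\}$ and a threshold $\tau>0$. Let $\eta:=1/(32as\ln(es))$.

\paragraph{Step 1: cover and rounding.} Cut eight disjoint blocks of $b$ points from each source sample. Let $\F_0$ be a cover for the union of all eighth blocks. Replace every other source point and every target point $z$, independently, by a random vector in $\{0,1\}^{\F_0}$ whose coordinates are independent Bernoulli variables with means $f(z)$. Let $\bar z_k^{(i)}$ be the mean of the vectors in block $i$ of source $k$. Let $\widehat q$ be the mean of the target vectors.

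\paragraph{Step 2: rounds and teams.} Put the sources in uniformly random order. Form $\lfloor K/(as)\rfloor$ \emph{rounds}, each consisting of $s$ \emph{teams} of $a$ sources, and discard the remaining sources. Let $\rho_1$ be the uniform distribution on $\F_0$. Steps 3--5 are carried out for each round $t$ in turn.

\paragraph{Step 3: partitions.} For each team $j$ of round $t$, list
\begin{itemize}
\item[(a)] the mean $\bar z_k^{(1)}$ of every source in the round;
\item[(b)] the first $s$ vectors in block 1 of every source in the round;
\item[(c)] the first $\min\{s^2,b\}$ vectors in block 1 of every source in the team.
\end{itemize}
Put $f,f'\in\F_0$ in the same cell if every listed vector has equal coordinates at $f$ and $f'$. Let $\Pi_j$ be the operator on $\mathbb R^{\F_0}$ that averages within cells according to $\rho_t$, and let $\Pi_j^\perp:=I-\Pi_j$. Note that $\Pi_j$ is an orthogonal projection in $L^2(\rho_t)$, that it is a contraction in the maximum norm, and that it fixes the listed vectors.

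\paragraph{Step 4: test.} Let source $k$ belong to team $j$. A pair of its blocks $(x_i)_{i\le b}$, $(y_l)_{l\le b}$ \emph{passes} if the numbers $B_{il}:=\langle\Pi_j^\perp x_i,\Pi_j^\perp y_l\rangle_{L^2(\rho_t)}$ satisfy
\[
\Big|\sum_{i,l}B_{il}\Big|\le b^2\tau\qquad\text{and}\qquad\sum_{i,l}B_{il}^2\le(b^2\tau)^2 .
\]
Set $A_k=1$ if the pairs of blocks $(2,3)$ and $(4,5)$ both pass, and $A_k=0$ otherwise.

\paragraph{Step 5: update.} For source $k$ in team $j$, let $V_k(f):=b\,(\Pi_j^\perp\bar z_k^{(6)})(f)\,(\Pi_j^\perp\bar z_k^{(7)})(f)$. Set
\[
\rho_{t+1}(f):=\frac{\rho_t(f)}{Z_t}\exp\Big(\eta\sum_{k\text{ in round }t}A_kV_k(f)\Big),
\]
where $Z_t$ is the normalizing constant.

\begin{definition}
The \emph{smoothed empirical risk} of $f\in\F$ is
\[
\widehat\E f:=\operatorname{median}_j\,(\Pi_j\widehat q)(f^\circ),
\]
where $j$ runs over the teams of all rounds.
\end{definition}

\begin{remark}
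The test does not identify the relevant sources, and many irrelevant ones may pass it. The point is that the conditional mean of $V_k(f)$ is a square for every source, since its blocks are independent. Hence an irrelevant source cannot, on average, cancel the evidence that $f$ sits in the wrong cell. The test only keeps the $\rho_t$-average of these squares small. A function that is often misplaced would then gain weight exponentially fast, which is impossible because its weight never exceeds one. The partitions are computed without any target data.
\end{remark}

\section{Learning Process of Domain Adaptation with Close Sources}\label{sec:close}

\subsection{Generalization Bounds}

\begin{theorem}\label{thm:gen}
Assume that $\F$ has uniform entropy number at most $d$ at radius $\xi$, and that $(\mathrm C_\delta)$ holds. Let $s\le\min\{\sqrt b,K/a\}$ and $\tau\ge8000\,(\delta^2+1/(bs))$. Then, with probability at least $0.96$,
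\begin{equation}\label{eq:gen}
\sup_{f\in\F}\big|\widehat\E f-\E^{(T)}f\big|\le C_\alpha\left(\xi+\sqrt\tau+\sqrt{\frac{s\,d\ln(en)}{Kn}}+s\sqrt{\frac{\ln(en)}N}\right).
\end{equation}
\end{theorem}

The proof is in Appendix \ref{app:gen}. For the smallest admissible threshold, $\sqrt\tau$ is of order $\delta+(ns)^{-1/2}$. Thus the error $n^{-1/2}$ is divided by $\sqrt s$, at a cost in target samples that involves neither $d$ nor $K$.

\subsection{Rate of Convergence}

For $u\ge0$, define
\[
\Psi(u):=\min\left\{1,\ \sqrt{\frac dN},\ \ u+\sqrt{\frac d{Kn}}+\Big(\frac d{Kn^2}\Big)^{1/4}+\frac1{\sqrt N}+\frac1{(n^2N)^{1/6}}\right\}.
\]

\begin{theorem}\label{thm:upper}
Assume that $\F$ has uniform entropy number at most $d$ at radius $\xi$. There is a learner, not depending on $\delta$, such that whenever $(\mathrm C_\delta)$ holds, with probability at least $0.9$,
\[
\E^{(T)}\widehat f-\inf_{f\in\F}\E^{(T)}f\le C_\alpha\Big(\xi+\sqrt{\ln(en)}\;\Psi(\delta+n^{-3/4})\Big).
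\]
\end{theorem}

The next theorem shows that every term of $\Psi$ is necessary.

\begin{theorem}\label{thm:lower}
For all $d,n,N\ge1$, $K\ge1/\alpha$ and $\delta\in[0,1]$,
\[
\frac c{(\ln K)^4}\,\Psi(\delta+n^{-3/4})\ \le\ \Risk_\delta\ \le\ C_\alpha\sqrt{\ln(en)}\;\Psi(\delta+n^{-3/4}).
\]
\end{theorem}

These theorems are proved in Appendices \ref{app:upper} and \ref{app:lower}. The lower bound holds already for binary classification, even if the learner may return an arbitrary classifier (Remark \ref{rem:improper}).

Suppose that the desired accuracy $\varepsilon$ is out of reach of the target sample alone, that is, $N\ll d/\varepsilon^2$. Up to logarithmic factors, Theorem \ref{thm:lower} says that $\varepsilon$ is attainable if and only if
\begin{equation}\label{eq:req}
\delta\lesssim\varepsilon,\qquad n\gtrsim\varepsilon^{-4/3},\qquad
N\gtrsim\frac1{\varepsilon^2}+\frac1{n^2\varepsilon^6},\qquad
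K\gtrsim\frac d{n\varepsilon^2}+\frac d{n^2\varepsilon^4}.
\end{equation}
There are three regimes.
\begin{itemize}
\item If $n\gtrsim\varepsilon^{-2}$, then $\varepsilon^{-2}$ target samples suffice, with the same number of sources as in \eqref{eq:oracle}.
\item If $\varepsilon^{-4/3}\lesssim n\lesssim\varepsilon^{-2}$, then $n^{-2}\varepsilon^{-6}$ target samples are needed, and the number of sources grows by the factor $1/(n\varepsilon^2)$.
\item If $n$ is polynomially smaller than $\varepsilon^{-4/3}$, then no number of sources with $\ln K=\varepsilon^{-o(1)}$ is enough.
\end{itemize}

\begin{remark}
The exponent $3/4$ comes from the following example. Let a source be uniform on $4n$ points, chosen so that all its risks equal those of the target. Deleting about $\sqrt n$ of the points is hardly visible in $n$ samples. Yet it moves each risk by about $n^{1/4}/n$, which is enough to conceal a best function whose advantage is $n^{-3/4}$. Appendix \ref{app:lower} makes the concealment accurate enough to withstand $K$ sources.
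\end{remark}

\section{Learning Process of Domain Adaptation with Matching Sources}\label{sec:match}

\subsection{Generalization Bounds}

The metric $D_\F$ controls the means of the losses but not their correlations. Under $(\mathrm C_\delta)$ each source must therefore reveal its own correlations, through the $s^2$ vectors in Step 3(c). This is the origin of the restriction $s\le\sqrt b$. Under (M) the sources can share this task, through Step 3(b).

\begin{theorem}\label{thm:genM}
Under {\rm(M)}, Theorem \ref{thm:gen} holds with $\delta=0$ for all $s\le\min\{b,K/a\}$.
\end{theorem}

\subsection{Rate of Convergence}

\begin{theorem}\label{thm:match}
Under {\rm(M)}, the learner of Theorem \ref{thm:upper} satisfies the bound of that theorem with $\Psi(1/n)$ in place of $\Psi(\delta+n^{-3/4})$. Moreover,
\[
\frac c{(\ln K)^4}\,\Psi(1/n)\ \le\ \Risk_{\mathrm M}\ \le\ C_\alpha\sqrt{\ln(en)}\;\Psi(1/n).
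\]
\end{theorem}

For example, let $d=N=n^4$ and $K=n^6$. Up to logarithmic factors, $\Risk_0$ is $n^{-3/4}$ while $\Risk_{\mathrm M}$ is $n^{-1}$, although the relevant sources are at distance zero in both cases.

\section{Prior Works}\label{sec:prior}

The bounds of \citet{Crammer08}, \citet{BenDavid10} and \citet{Zhang13} describe the best subset or weighting of the sources when their distances to the target are given. \citet{Konstantinov19} estimate the distances from a reference sample, and they pose the tradeoff between the size of that sample and the resulting gain as a question for future work. Condition \eqref{eq:req} gives the optimal tradeoff when a constant fraction of the sources is relevant. \citet{Mansour21} pay $\widetilde O(\sqrt{K/N})$ to compete with all mixtures of the sources. Their benchmark is richer than ours, but their bound requires $N\gg K$.

For adversarial sources, \citet{Konstantinov20} obtained bounds under an honest majority that contain a term of order $\sqrt{d/n}$. \citet{Qiao18} proved that, without target data, a fraction $\beta$ of adversarial batches forces an error of order $\beta/\sqrt n$. \citet{Jain20} nearly attained this error for all VC classes when $\beta\le0.4$. The use of a small trusted sample against a dishonest majority goes back to \citet{Charikar17}. Our irrelevant sources are not adversarial in this sense: as usual in domain adaptation, they are i.i.d.\ samples from some distribution. This structure has been exploited in parametric problems without target data. A population of $K$ coins tossed $n$ times each can be estimated to accuracy $(n\ln K)^{-1/2}$, which reaches $1/n$ only for exponentially large $K$ \citep{Tian17,Vinayak19}. Mean-shift contamination is a related model \citep{Diakonikolas26}. In our setting the gain over $n^{-1/2}$ is polynomial with polynomially many sources, for every function class.

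\citet{Hanneke22} and \citet{Hanneke26} showed that adaptation can be impossible in a model based on transfer exponents. For Euclidean mean estimation, \citet{Blanchard24} select sources with quadratic tests. \citet{Chakraborty26} determine the cost of adaptation in that problem for a fixed number of sources, with a polynomial gap when the number grows. These works allow general profiles of distances, whereas we fix $\alpha$. To our knowledge, neither the minimax rate under $(\mathrm C_\delta)$ nor the exponent $3/4$ was known.

Several ingredients of the proofs have precedents. Lemma \ref{lem:pin} is a linear version of the pinning argument \citep{Montanari08,Barak11}. Step 5 uses exponential weights \citep{Freund97}, which have been combined with outlier filters in robust statistics \citep{Dong19}. The removal of heavy points in Lemma \ref{lem:test} is in the spirit of \citet{Kleitman82}. Lemma \ref{lem:hide} uses the duality between polynomial approximation and indistinguishable priors \citep[see][]{Wu16}. Treating the size of a support as a polynomial variable is an idea from quantum query complexity \citep{Aaronson04,Zhandry12}.

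\section{Conclusion}\label{sec:concl}

We have found, up to logarithmic factors, what can be learned from many sources when an unknown constant fraction of them is close to the target in the integral probability metric. Transfer remains possible below the sampling error of a single source, down to $n^{-3/4}$. It is achieved by smoothing the target risks over partitions learned from the sources.

Some questions remain. We have not determined the sharp dependence on $\alpha$ or the logarithmic factors. The lower bounds concern the worst class of a given entropy, and particular classes may have lower thresholds. Finally, the estimator takes time polynomial in the size of the cover, which may be exponential in $d$.

\appendix

\section{Proofs of Theorems \ref{thm:gen} \& \ref{thm:genM}}\label{app:gen}

We first prove a decorrelation inequality, an inequality for the test and a deviation inequality.

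\subsection{Decorrelation Inequality}

\begin{lemma}\label{lem:pin}
Let $z,z',z_1,\dots,z_r$ be i.i.d.\ vectors in the unit ball of a Euclidean space. Let $\Pi$ be a random orthogonal projection whose range contains $z_1,\dots,z_r$, with $(\Pi,z_1,\dots,z_r)$ independent of $(z,z')$. Then $\E\langle\Pi^\perp z,\Pi^\perp z'\rangle^2\le1/r$.
\end{lemma}

{\it Proof.} Let $R_i$ be the projection onto the orthogonal complement of $z_1,\dots,z_i$, and let $\phi_i:=\E\|R_iz\|^2\in[0,1]$. Let $\Sigma:=\E\,z\otimes z$. With $0/0=0$,
\[
\phi_i-\phi_{i+1}=\E\frac{\langle R_iz,R_iz_{i+1}\rangle^2}{\|R_iz_{i+1}\|^2}\ge\E\langle R_iz,R_iz_{i+1}\rangle^2=\E\|R_i\Sigma R_i\|_{\rm HS}^2 .
\]
Since $\Pi^\perp=\Pi^\perp R_i$, the right side is at least $\E\|\Pi^\perp\Sigma\Pi^\perp\|_{\rm HS}^2=\E\langle\Pi^\perp z,\Pi^\perp z'\rangle^2$. Now sum over $0\le i<r$.\done

\subsection{Inequality for the Test}

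\begin{lemma}\label{lem:test}
Let $x_1,\dots,x_b,y_1,\dots,y_b$ be i.i.d.\ vectors in the unit ball of a Euclidean space, with mean $m$. Put
\[
U:=\sum_{i,l}\langle x_i,y_l\rangle,\quad W:=\sum_{i,l}\langle x_i,y_l\rangle^2,\quad u:=\E U=b^2\|m\|^2,\quad h:=(\E W)^{1/2}.
\]
For $\sigma\ge1$, the probability $p:=\Pr\{|U|\le\sigma,\ W\le\sigma^2\}$ satisfies
\[
1-p\le(u+2h)/\sigma\qquad\text{and}\qquad p^2u\le1112\,\sigma .
\]
\end{lemma}

{\it Proof.} For a symmetric kernel $g$, expanding the variance gives
\begin{equation}\label{eq:var}
\Var\sum_{i,l}g(x_i,y_l)\le b^2\,\E g(x,y)^2+2b^3\,\E_x\big(\E_yg(x,y)\big)^2 .
\end{equation}
Since $\|\E\,x\otimes x\|_{\rm HS}=h/b$, we have $\E\langle x,m\rangle^2\le\|m\|^2h/b$. Hence
\begin{equation}\label{eq:varU}
\Var\,U\le h^2+2uh .
\end{equation}
It follows that $\E|U|\le u+h$. Also $\E\sqrt W\le h$, so Markov's inequality gives the first claim.

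For the second claim we may assume $pb\ge2$, since otherwise $p^2u\le4$. Call a point $x$ \emph{heavy} if $\gamma(x):=b\,\E_y\langle x,y\rangle^2>16\sigma^2/p$. For a fixed heavy $x$, the sum $\sum_l\langle x,y_l\rangle^2$ has mean $\gamma(x)$ and variance at most $\gamma(x)$. By Chebyshev's inequality, it is at most $\sigma^2$ with probability at most $4/\gamma(x)\le p/4$. Conditioning on $(x_i)$, we see that the probability that $W\le\sigma^2$ and some $x_i$ is heavy is at most $p/4$. The same holds for $(y_l)$. Therefore
\begin{equation}\label{eq:light}
\Pr\{|U|\le\sigma,\ W\le\sigma^2,\ \text{no sample is heavy}\}\ge p/2 .
\end{equation}
If $\beta$ is the probability of the heavy set, then $(1-\beta)^{2b}\ge p/2$. So $\beta\le\ln(2/p)/(2b)\le1/(pb)\le1/2$.

Now condition the distribution on not being heavy, and mark the corresponding quantities by primes. We have $\|m-m'\|\le2\beta$, so
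\begin{equation}\label{eq:uu}
u\le2u'+8/p^2 .
\end{equation}
Moreover, $p'\ge p/2$ by \eqref{eq:light}, and $\gamma'(x)\le2\gamma(x)\le32\sigma^2/p$ for every $x$ that is not heavy. By \eqref{eq:var},
\[
\Var'\,W\le h'^2(1+64\sigma^2/p)\le65\sigma^2h'^2/p .
\]
If $h'^2\ge2\sigma^2$, Chebyshev's inequality gives $p/2\le260\sigma^2/(ph'^2)$. In either case, $h'\le23\sigma/p$. If $u'\ge\max\{2\sigma,h'\}$, Chebyshev's inequality and \eqref{eq:varU} give $p/2\le12h'/u'$. In either case, $u'\le552\sigma/p^2$. The claim follows from \eqref{eq:uu}.\done

\subsection{Deviation Inequality}

Call a random variable $\zeta$ \emph{$v$-sub-Gaussian} if $\E e^{\lambda\zeta}\le e^{\lambda^2v/2}$ for all real $\lambda$. It is standard that then $\E e^{\lambda\zeta^2}\le(1-2\lambda v)^{-1/2}$ for $0\le2\lambda v<1$.

\begin{lemma}\label{lem:mgf}
Let $\zeta,\zeta'$ be independent and $1$-sub-Gaussian, let $\mu\in\mathbb R$, and let $V=(\mu+\zeta)(\mu+\zeta')$. For $0\le\eta\le1/4$,
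\[
\E e^{\eta V}\le e^{2\eta\mu^2+2\eta^2},\qquad\E e^{-\eta V}\le e^{-\eta\mu^2/2+2\eta^2}.
\]
\end{lemma}

{\it Proof.} Let $|\lambda|\le1/4$. Integrating over $\zeta'$ and then using the Cauchy--Schwarz inequality,
\[
\E e^{\lambda V}\le\E e^{\lambda\mu(\mu+\zeta)+\lambda^2(\mu^2+\zeta^2)}\le e^{\lambda\mu^2+2\lambda^2\mu^2}(1-4\lambda^2)^{-1/4}\le e^{\lambda\mu^2+2\lambda^2\mu^2+2\lambda^2}.
\]
Take $\lambda=\pm\eta$.\done

From now on we condition on the eighth blocks, so that $\F_0$ is fixed. Let $p_k,q\in[0,1]^{\F_0}$ be the vectors of risks under $P_k$ and $Q$. They are the means of the rounded vectors. For a source $k$ in team $j$, put
\[
m_k:=\Pi_j^\perp p_k .
\]
Sums over $k$ run over the sources that were not discarded. The hypotheses of both theorems give $b\tau\ge1/s\ge\eta$ and $b^2\tau\ge1$.

\begin{lemma}\label{lem:hedge}
If $b\tau\ge1/s$, then for arbitrary source distributions,
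\[
\E\max_{f\in\F_0}\sum_kA_k\,m_k(f)^2\le C\Big(\frac d{\eta b}+K\tau\Big).
\]
\end{lemma}

{\it Proof.} Condition on the order of the sources, and put $Y_k(f):=bA_km_k(f)^2$. The coordinates of $\Pi_j^\perp z$ lie in $[-1,1]$ for $z\in\{0,1\}^{\F_0}$. Thus, given the earlier rounds and blocks 1--5 of the current round, the variables $V_k(f)$ of the round are independent across $k$. By Hoeffding's lemma they satisfy Lemma \ref{lem:mgf} with $\mu=\sqrt b\,m_k(f)$.

Applying the second inequality of that lemma round by round, we get for each $f$
\[
\E\exp\Big(\sum_k\big[\tfrac\eta2Y_k(f)-\eta A_kV_k(f)\big]\Big)\le e^{2\eta^2K}.
\]
Summing over $f$ and using Jensen's inequality,
\[
\E\max_f\sum_k\big[\tfrac\eta2Y_k(f)-\eta A_kV_k(f)\big]\le d+2\eta^2K .
\]
The final weight of each $f$ is at most one, so $\eta\sum_kA_kV_k(f)\le d+\sum_t\ln Z_t$. Therefore
\begin{equation}\label{eq:regret}
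\frac\eta2\,\E\max_f\sum_kY_k(f)\le2d+2\eta^2K+\sum_t\E\ln Z_t .
\end{equation}

Fix $t$ and condition on the earlier rounds. Draw $f\sim\rho_t$ independently of the data of round $t$, and write $Y_k$ for $Y_k(f)$. We claim that every source of the round satisfies
\begin{equation}\label{eq:Y}
\E Y_k\le1112\,b\tau,\qquad\E e^{Y_k/4}\le\sqrt2 .
\end{equation}
Given the first blocks, the two tests of source $k$ are independent and have the same probability $p$ of passing. So the conditional mean of $Y_k$ is $p^2b\|m_k\|^2_{L^2(\rho_t)}$, and the first bound follows from Lemma \ref{lem:test} with $\sigma=b^2\tau$.

For the second bound, let $g:=\sqrt b\,(p_k-\bar z_k^{(1)})$, whose coordinates are $\frac14$-sub-Gaussian. By Step 3(a), $\sqrt b\,m_k=g-\Pi_jg$. Hence, coordinatewise,
\[
e^{Y_k/4}\le e^{g^2/2+(\Pi_jg)^2/2}\le\tfrac12\big(e^{g^2}+e^{(\Pi_jg)^2}\big)\le\tfrac12\big(e^{g^2}+\Pi_je^{g^2}\big).
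\]
The $\rho_t$-average of the right side equals that of $e^{g^2}$, whose expectation is at most $\sqrt2$. This proves \eqref{eq:Y}.

Let $\lambda:=2\eta as=1/(16\ln(es))$. If $Y_k\le1/\lambda$, then $e^{\lambda Y_k}\le1+2\lambda Y_k$. Otherwise $e^{\lambda Y_k}\le e^{Y_k/4}e^{-3Y_k/16}\le e^{Y_k/4}(es)^{-3}$. Since $(es)^{-3}\le\lambda/s\le\lambda b\tau$, \eqref{eq:Y} gives $\E e^{\lambda Y_k}\le1+C\lambda b\tau$. By the first inequality of Lemma \ref{lem:mgf} and convexity,
\[
\E Z_t\le e^{2\eta^2as}\,\E\exp\Big(2\eta\sum_{k\text{ in round }t}Y_k\Big)\le\frac{e^{2\eta^2as}}{as}\sum_{k\text{ in round }t}\E e^{\lambda Y_k}\le e^{C\eta as\,b\tau}.
\]
There are at most $K/(as)$ rounds, so $\sum_t\E\ln Z_t\le C\eta Kb\tau$. Insert this in \eqref{eq:regret}, use $\eta\le b\tau$, and divide by $\eta b/2$.\done

\subsection{Proofs of the Theorems}

We prove Theorems \ref{thm:gen} and \ref{thm:genM} together.

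{\it Relevant sources are accepted.} Condition on the order and on the rounds before $t$. Suppose that round $t$ contains at least $s/2$ relevant sources. Let $k$ be one of them, in team $j$. Let $\bar z$ be the average of $\bar z_l^{(1)}$ over the relevant sources $l$ of the round. Each coordinate of $\bar z$ has variance at most $1/(2bs)$, and its mean is within $2\delta$ of the same coordinate of $p_k$. Since $\Pi_j\bar z=\bar z$,
\[
\E\|m_k\|^2_{L^2(\rho_t)}\le\E\|p_k-\bar z\|^2_{L^2(\rho_t)}\le4\delta^2+\frac1{2bs}.
\]
The range of $\Pi_j$ contains at least $s^2/2$ independent rounded samples of $P_k$. This follows from Step 3(c) when $s^2\le b$, and from Step 3(b) under (M). By Lemma \ref{lem:pin}, the quantity $h$ of Lemma \ref{lem:test}, computed given the first blocks, satisfies $\E h\le\sqrt2\,b/s$. The first claim of Lemma \ref{lem:test}, applied to both tests, now gives
\begin{equation}\label{eq:accept}
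\Pr\{A_k=0\}\le\frac2\tau\Big(4\delta^2+\frac1{2bs}+\frac{2\sqrt2}{bs}\Big)\le10^{-3}.
\end{equation}

{\it Most teams are good.} The logarithm of the number of cells of a partition is at most $as\ln(b+1)+2as^2$. The partitions and weights are independent of the target sample. On each cell, $\Pi_j\widehat q$ is therefore a mean of $N$ i.i.d.\ variables in $[0,1]$. By Hoeffding's inequality and a union bound, each team satisfies
\begin{equation}\label{eq:target}
\|\Pi_j(\widehat q-q)\|_\infty\le C_\alpha s\sqrt{\ln(en)/N}
\end{equation}
with probability at least $1-10^{-3}$.

Call a team \emph{good} if it satisfies \eqref{eq:target} and contains a relevant source with $A_k=1$. At least $\alpha K/2$ sources are relevant. So a given team has no relevant source with probability at most $e^{-10}<10^{-4}$; this probability is zero if $a=K$. If a round has fewer than $s/2$ relevant sources, then more than half of its teams have none. This has probability at most $2\cdot10^{-4}$. Together with \eqref{eq:accept} and \eqref{eq:target}, a given team is good with probability at least $0.997$. Let $J\ge K/(2a)$ be the total number of teams. By Markov's inequality, at least $3J/4$ teams are good with probability at least $0.988$.

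{\it The median is accurate on $\F_0$.} By Lemma \ref{lem:hedge} and Markov's inequality, with probability at least $0.99$,
\[
\max_{f\in\F_0}\sum_kA_km_k(f)^2\le\frac J8\,\omega^2,\qquad\text{where}\quad\omega^2:=C_\alpha\Big(\tau+\frac{sd\ln(en)}{Kn}\Big).
\]
Assume that both events occur, and fix any $f\in\F_0$. At most $J/8$ teams contain a source with $A_k=1$ and $|m_k(f)|>\omega$. Hence at least $5J/8$ teams $j$ satisfy \eqref{eq:target} and contain a relevant source $k$ with $|m_k(f)|\le\omega$. For these teams, the identity
\[
q-\Pi_j\widehat q=\Pi_j(q-\widehat q)+\Pi_j^\perp(q-p_k)+m_k
\]
gives
\[
|q(f)-(\Pi_j\widehat q)(f)|\le C_\alpha s\sqrt{\ln(en)/N}+2\delta+\omega .
\]
The median obeys the same bound. Since $\delta\le\sqrt\tau$, this proves \eqref{eq:gen} on $\F_0$.

{\it Extension to $\F$.} We now use the randomness of the eighth blocks. Let $G$ be the set of relevant sources. Let $\widehat P$ be the empirical measure of their eighth blocks, and let $\bar P:=|G|^{-1}\sum_{k\in G}P_k$. Since $|G|\ge\alpha K/2$, we have $\widehat P|f-f^\circ|\le2\xi/\alpha$ for all $f$. Symmetrization, which needs only independence, and the maximal inequality for finitely many Rademacher sums give
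\[
\E\sup_{f\in\F}|\widehat Pf-\bar Pf|\le\frac{4\xi}\alpha+C\sqrt{\frac d{b|G|}} .
\]
Moreover, $|\E^{(T)}f-\E^{(T)}f^\circ|\le2\delta+2\xi/\alpha+2\sup_{f'}|\widehat Pf'-\bar Pf'|$. With probability at least $0.99$, this is at most $2\delta+C_\alpha(\xi+\sqrt{d/(Kn)})$ for all $f$. The total failure probability is at most $0.012+0.01+0.01<0.04$.\done

\section{Proof of Theorem \ref{thm:upper}}\label{app:upper}

The same argument proves the upper bound in Theorem \ref{thm:match}. If $N=1$, then $\Psi=1$ and there is nothing to prove. Otherwise split the target sample into a training part and a validation part, each of size at least $N/3$.

The first candidate minimizes the empirical risk of the training part over a cover for that part. By the symmetrization bound used above, its excess risk is at most $C(\xi+\sqrt{d/N})$ with probability at least $0.99$. If $n<8$, the learner returns this candidate. This suffices, because then $\Psi(1/n)\ge\frac18\min\{1,\sqrt{d/N}\}$.

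If $n\ge8$, we add one candidate for each pair of powers of two $(s,\tau)$ with $1\le s\le\min\{b,K/a\}$ and $n^{-2}\le\tau\le2^{15}$. It is a minimizer of $\widehat\E f$, computed with the training part. The learner returns the candidate with the smallest validation risk. There are $O(\ln^2n)$ candidates, so with probability at least $0.99$ the selection costs at most $C\sqrt{\ln(en)/N}$. Note that $N^{-1/2}\le\Psi(0)$.

It remains to exhibit a good pair $(s,\tau)$. Let $s_{\max}=\sqrt b$ under $(\mathrm C_\delta)$ and $s_{\max}=b$ under (M). Put
\[
s_*:=\min\big\{s_{\max},\ (N/n)^{1/3},\ (K/(ad))^{1/2}\big\}.
\]
Let $s$ be the largest power of two not exceeding $\max\{1,s_*\}$. Let $\tau$ be the smallest power of two that is at least $8000(\delta^2+1/(bs))$. This pair is among the candidates, and
\[
\frac1{\sqrt{ns}}\le\sqrt{\frac2{ns_*}}\le C_\alpha\Big(\frac1{\sqrt{ns_{\max}}}+\frac1{(n^2N)^{1/6}}+\Big(\frac d{Kn^2}\Big)^{1/4}\Big).
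\]
If $s=1$, the last two terms of \eqref{eq:gen} are $\sqrt{\ln(en)}$ times $\sqrt{d/(Kn)}$ and $N^{-1/2}$. If $s>1$, then $s^3\le N/n$ and $s^2\le K/d$, so both terms are at most $\sqrt{\ln(en)/(ns)}$. Finally, $(ns_{\max})^{-1/2}$ is of order $n^{-3/4}$ under $(\mathrm C_\delta)$ and of order $1/n$ under (M). The excess risk of a minimizer of $\widehat\E f$ is at most twice the left side of \eqref{eq:gen}, and every excess risk is at most one. This proves the bounds.\done

\section{Proofs of Theorems \ref{thm:lower} \& \ref{thm:match}}\label{app:lower}

Only the lower bounds remain. We use a single class. Let $M:=2^d$, $\mathcal Z:=\{-1,1\}^M$ and $f_i(z):=(1-z_i)/2$ for $i\in[M]$. Let $Q_0$ be uniform on $\mathcal Z$, and let $Q_{\theta,\varepsilon}$ have density $1+\varepsilon z_\theta$ with respect to $Q_0$. Then $\KL(Q_{\theta,\varepsilon}\|Q_0)\le\varepsilon^2$. For $\varepsilon>0$, every $f_i$ with $i\ne\theta$ has excess risk $\varepsilon/2$ under $Q_{\theta,\varepsilon}$.

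\subsection{Testing Inequality}

We need the following form of Fano's inequality.

\begin{lemma}\label{lem:fano}
There is an absolute constant $c_0>0$ with the following property. Let $2\le|\Theta|<\infty$. For each $\theta\in\Theta$, take a target $Q_\theta$ and a random tuple of $K$ sources that satisfies $(\mathrm C_\delta)$ (resp.\ {\rm(M)}) with probability at least $0.98$. Suppose that no function has excess risk below $\Delta$ under two different targets. Suppose that the law of all the data under $\theta$ is within total variation $0.05$ of a law $\mathsf P_\theta$, and that $\KL(\mathsf P_\theta\|\mathsf P)\le c_0\ln|\Theta|$ for one fixed law $\mathsf P$. Then $\Risk_\delta\ge\Delta$ (resp.\ $\Risk_{\mathrm M}\ge\Delta$).
\end{lemma}

{\it Proof.} Otherwise some rule identifies $\theta$ with $\mathsf P_\theta$-probability at least $0.75\cdot0.98-0.05>0.6$, for every $\theta$. Under $\mathsf P$, some $\theta$ is returned with probability at most $1/|\Theta|$. By data processing, $\KL(\mathsf P_\theta\|\mathsf P)$ is at least the divergence between Bernoulli laws with means $0.6$ and $1/|\Theta|$. For small $c_0$, this exceeds $c_0\ln|\Theta|$ for all $|\Theta|\ge2$.\done

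If each source is relevant with probability at least $0.99$, then at least $K/2\ge\alpha K$ sources are relevant with probability at least $0.98$, by Markov's inequality. We use this without further mention.

\subsection{Concealing the Relevant Sources}

Put $L:=\lceil\log_2K\rceil+14$. Call a finite set $\mathcal V\subset[L^{-2},1]$ a \emph{grid} if every point of $[L^{-2},1]$ is within $1/(8L^2)$ of $\mathcal V$.

\begin{lemma}\label{lem:extra}
For every grid there are reals $(\lambda_v)_{v\in\mathcal V}$ with $\sum_v|\lambda_v|\le14$ such that $g(0)=\sum_v\lambda_vg(v)$ for all polynomials $g$ of degree at most $L$.
\end{lemma}

{\it Proof.} Let $g$ be real, and let $\|g\|$ be the maximum of $|g|$ on $[L^{-2},1]$. The Markov brothers' inequality gives $\|g'\|\le2L^2\|g\|/(1-L^{-2})\le\frac83L^2\|g\|$. Hence $\|g\|\le\frac32\max_{\mathcal V}|g|$. By the extremal growth property of the Chebyshev polynomial $T_L$,
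\[
|g(0)|\le T_L\Big(\frac{1+L^{-2}}{1-L^{-2}}\Big)\|g\|\le\Big(\frac{L+1}{L-1}\Big)^L\|g\|\le9\|g\| .
\]
So $g\mapsto g(0)$ has norm at most $14$ on a subspace of $\ell_\infty(\mathcal V)$. Extend it by the Hahn--Banach theorem.\done

The next lemma concerns families of random sources indexed by a noise level $v$. For each $v\in\mathcal V\cup\{0\}$ there is a parameter space $\Gamma_v$, and each $\gamma\in\Gamma_v$ determines a source $P_\gamma$. For a measure $\nu$ on parameters, write $\mathsf B[\nu]:=\int P_\gamma^{\otimes n}\,d\nu(\gamma)$.

\begin{lemma}\label{lem:hide}
Let $\mathcal V$ be a grid. Let $\nu_{\theta,v}$ ($\theta\in\Theta$, $v\in\mathcal V\cup\{0\}$) and $\nu_{*,v}$ ($v\in\mathcal V$) be probability measures on $\Gamma_v$. Assume the following for each $\theta$.
\begin{itemize}
\item[\rm(i)] For every event $B$, the map $v\mapsto\mathsf B[\nu_{\theta,v}](B)$ extends to a holomorphic function on $\{|v|<2\}$ of modulus at most $8$.
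\item[\rm(ii)] For every $v\in\mathcal V$ there is a set $E_{\theta,v}$, of probability at least $1-2^{-L}$ under both $\nu_{\theta,v}$ and $\nu_{*,v}$, on which $|d\nu_{\theta,v}/d\nu_{*,v}-1|\le10^{-4}$.
\end{itemize}
Then there are probability measures $\pi_\theta\ge0.99\,\nu_{\theta,0}$ such that the laws $\mathsf B[\pi_\theta]^{\otimes K}$ are within total variation $0.05$ of one another.
\end{lemma}

{\it Proof.} By Cauchy's estimates, the function in (i) differs on $[0,1]$ from its Taylor polynomial of degree $L$ by at most $8\cdot2^{-L}$. Lemma \ref{lem:extra} therefore gives
\begin{equation}\label{eq:extra}
\Big|\mathsf B[\nu_{\theta,0}](B)-\sum_v\lambda_v\mathsf B[\nu_{\theta,v}](B)\Big|\le120\cdot2^{-L}.
\end{equation}
On the disjoint union of the parameter spaces, define
\[
\widetilde\pi_\theta:=\nu_{\theta,0}+\sum_{v\in\mathcal V}\Big(10^{-4}|\lambda_v|\,\nu_{*,v}-\lambda_v\,(\nu_{\theta,v}-\nu_{*,v})\big|_{E_{\theta,v}}\Big).
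\]
By (ii), each summand is a nonnegative measure. Removing the restrictions to $E_{\theta,v}$ changes $\mathsf B[\widetilde\pi_\theta](B)$ by at most $14\cdot2^{-L}$. So, by \eqref{eq:extra}, $\mathsf B[\widetilde\pi_\theta](B)$ is within $134\cdot2^{-L}$ of
\[
\sum_v\big(10^{-4}|\lambda_v|+\lambda_v\big)\,\mathsf B[\nu_{*,v}](B),
\]
which does not depend on $\theta$. Since $\sum_v\lambda_v=1$, the total mass of $\widetilde\pi_\theta$ lies in $[1,1.01]$. The masses for two values of $\theta$ differ by at most $268\cdot2^{-L}$. Let $\pi_\theta$ be the normalization of $\widetilde\pi_\theta$. Then $\pi_\theta\ge0.99\,\nu_{\theta,0}$, and any two laws $\mathsf B[\pi_\theta]$ are within total variation $536\cdot2^{-L}\le0.05/K$.\done

We apply this as follows. Suppose that $\nu_{\theta,0}$ produces only sources that are relevant to $Q_\theta$, and that
\begin{equation}\label{eq:klT}
N\,\KL(Q_\theta\|Q_*)\le c_0\ln|\Theta|\quad\text{for some fixed $Q_*$ and all $\theta$.}
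\end{equation}
Draw the sources independently from $\pi_\theta$. Then Lemma \ref{lem:fano} applies with $\mathsf P_\theta=\mathsf B[\pi_{\theta_0}]^{\otimes K}\otimes Q_\theta^{\otimes N}$, for any fixed $\theta_0$.

\subsection{Proofs of the Lower Bounds}

Put $r:=\min\{1,\sqrt{d/N}\}$. We have $\min\{r,\sum_it_i\}\le\sum_i\min\{r,t_i\}$ and $L\le C\ln K$. So it suffices to prove the lower bound $cL^{-4}\min\{r,t\}$ for each term $t$ of the sum in $\Psi$. Cases 1--5 satisfy (M), and therefore apply to both minimax risks. Cases 6 and 7 concern $\Risk_\delta$. Unless stated otherwise, $\Theta=[M]$, $Q_\theta=Q_{\theta,\varepsilon}$ and $\Delta=\varepsilon/2$. In each case $c$ is a sufficiently small absolute constant.

\paragraph{Case 1: the term $\sqrt{d/(Kn)}$.} Let all sources equal the target, and let $\varepsilon=c\min\{r,\sqrt{d/(Kn)}\}$. The divergence from uniform data is at most $(Kn+N)\varepsilon^2\le2c^2d$, so Lemma \ref{lem:fano} applies.

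\paragraph{Case 2: the term $N^{-1/2}$.} Let $\Theta=\{1,2\}$ and $\varepsilon=c/\sqrt N$. For both values of $\theta$, let the first $\lfloor K/2\rfloor$ sources equal $Q_1$ and the others equal $Q_2$. Only the target sample depends on $\theta$, and Lemma \ref{lem:fano} applies.

\paragraph{Case 3: the term $(d/(Kn^2))^{1/4}$.} If $d>K$, this term is covered by Case 1. Otherwise let $\varepsilon=c\min\{r,(d/(Kn^2))^{1/4}\}$, so that $n\varepsilon^2\le c^2$. Let each source independently be $Q_{\theta,t}$, where $t=\varepsilon$ with probability $0.99$ and $t=-99\varepsilon$ otherwise. Then $\E t=0$ and $\E t^2=99\varepsilon^2$. With $t'$ an independent copy of $t$, the $\chi^2$-divergence of one source sample from $Q_0^{\otimes n}$ is
\[
\E(1+tt')^n-1\le\E e^{ntt'}-1\le n^2(\E t^2)^2 .
\]
The total divergence is at most $99^2Kn^2\varepsilon^4+N\varepsilon^2\le c_0\ln M$, and Lemma \ref{lem:fano} applies.

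\paragraph{Case 4: the term $(n^2N)^{-1/6}$.} If $N<n$, this term is covered by Case 2. Otherwise put
\[
\varepsilon_0:=\min\{r,(n^2N)^{-1/6}\},\quad d':=\lceil N\varepsilon_0^2\rceil,\quad D:=12d',\quad\kappa^2:=\frac1{4n\sqrt D},\quad\varepsilon:=\frac{c\,\varepsilon_0}{L^{3/2}} .
\]
Then $d'\le d$ and $d'\le2(N/n)^{2/3}$, so $\varepsilon_0\le C\kappa$. Let $\Theta=[2^{d'}]$. Choose unit vectors $u_\theta\in\mathbb R^D$ with pairwise inner products at most $1/2$. Normalized random sign vectors have this property with positive probability, since $4^{d'}e^{-D/8}<1$.

For $\gamma\in\mathbb R^D$, define $P_\gamma$ by drawing $X\sim\mathcal N(\gamma,I)$ and setting $z_\theta=\operatorname{sign}\langle u_\theta,X\rangle$ for $\theta\in\Theta$. The other coordinates are independent fair signs. Let $Q_\theta:=P_{\varepsilon u_\theta}$. With $\Phi$ the normal distribution function, every $f_i$ with $i\ne\theta$ has excess risk at least $\Phi(\varepsilon)-\Phi(\varepsilon/2)\ge\varepsilon/10=:\Delta$. Also $\KL(Q_\theta\|P_0)\le\varepsilon^2/2$, so \eqref{eq:klT} holds. Take any grid, and let
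\[
\nu_{\theta,v}:=\mathcal N(\varepsilon u_\theta,v\kappa^2I),\qquad\nu_{*,v}:=\mathcal N(0,v\kappa^2I).
\]
At $v=0$ the source is the target.

To check (i), use that the mean of the $n$ Gaussian vectors is sufficient for $\gamma$. Thus $\mathsf B[\nu_{\theta,v}](B)$ is the integral of a fixed $[0,1]$-valued function against the density of $\mathcal N(\varepsilon u_\theta,(1+w)I/n)$, where $w=v/(4\sqrt D)$. This density is holomorphic in $v$ for $|v|<2$. The integral of its modulus is
\[
\Big(\frac{|1+w|}{1+\operatorname{Re}w}\Big)^{D/2}=\Big(1+\frac{(\operatorname{Im}w)^2}{(1+\operatorname{Re}w)^2}\Big)^{D/4}\le\Big(1+\frac1D\Big)^{D/4}<8 .
\]

To check (ii), let $g:=\langle u_\theta,\gamma\rangle/(\kappa\sqrt v)$ and $\mu:=\varepsilon/(\kappa\sqrt v)\le Cc/\sqrt L$. The likelihood ratio is $e^{\mu g-\mu^2/2}$. The variable $g$ is normal with variance one and mean $0$ or $\mu$. The set $\{|g|\le3\sqrt L\}$ has the required properties.

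\paragraph{Case 5: the term $1/n$.} Put $H:=8(n+L)^2$ and $\varepsilon:=c\min\{r,(HL^3)^{-1/2}\}$. Then \eqref{eq:klT} holds. The points $v=H/D$, for integers $H\le D\le HL^2$, form a grid. At such a point the parameter is a list of $D$ elements of $\mathcal Z$, and the source picks a uniformly random entry of the list. Let $\nu_{\theta,v}:=Q_\theta^{\otimes D}$ and $\nu_{*,v}:=Q_0^{\otimes D}$. At $v=0$, let the source be $Q_\theta$.

To check (i), partition the $n$ draws according to the position in the list that they pick. With $w=v/H$, a given set partition with $j$ parts has probability $w^{n-j}\prod_{i<j}(1-iw)$. Given the partition, its parts receive independent samples of $Q_\theta$. This description is also correct at $v=0$, and it is polynomial in $v$. Build the partition one draw at a time. When $j$ parts are present, the next draw joins each of them with weight $w$ and opens a new part with weight $1-jw$. So for complex $|v|<2$, the moduli of the weights of all partitions sum to at most $\prod_{i<n}(1+2i|w|)\le e^{n^2|w|}<8$.

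To check (ii), let $X$ be the sum of the $\theta$-coordinates in the list. The log-likelihood ratio is
\[
\frac X2\ln\frac{1+\varepsilon}{1-\varepsilon}+\frac D2\ln(1-\varepsilon^2).
\]
By Hoeffding's inequality, $|X|\le\varepsilon D+2\sqrt{DL}$ with probability at least $1-2e^{-2L}$ under both laws. On this set the log-likelihood ratio is $O(\varepsilon\sqrt{DL}+\varepsilon^2D)=O(c)$. We conclude that
\begin{equation}\label{eq:case5}
\Risk_\delta\ge\Risk_{\mathrm M}\ge cL^{-5/2}\min\{r,1/n\}.
\end{equation}
This completes the proof of Theorem \ref{thm:match}.

\paragraph{Case 6: the term $\delta$.} Let $\varepsilon=c\min\{r,\delta\}$, and let every source be $Q_0$. All sources are relevant and none depends on $\theta$. Lemma \ref{lem:fano} applies.

\paragraph{Case 7: the term $n^{-3/4}$.} Put $\varepsilon_0:=c\min\{r,L^{-3/2}n^{-3/4}\}$. If $\varepsilon_0<1/n$, then \eqref{eq:case5} gives a lower bound of order $L^{-5/2}\varepsilon_0$, which suffices. So assume $\varepsilon_0\ge1/n$, which implies $n^{1/4}\ge L^{3/2}/c$. Put
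\[
D:=4n,\qquad\beta:=2\lfloor2n\varepsilon_0\rfloor,\qquad\varepsilon:=\beta/D\in[\varepsilon_0/2,\varepsilon_0],\qquad H:=\lfloor\sqrt n\rfloor\ge8L^2 .
\]
Then \eqref{eq:klT} holds. The points $v=k/H$, for integers $H/L^2\le k\le H$, form a grid.

Consider a random $D\times M$ sign matrix with independent columns. Under the label $*$, every column is uniform among the sign vectors with sum zero. Under the label $\theta$, column $\theta$ is instead uniform among the sign vectors with sum $\beta$. At $v=k/H$, the parameter consists of the first $D-k$ rows, and the source picks one of these rows uniformly. This defines $\nu_{*,v}$ and $\nu_{\theta,v}$. At $v=0$, coordinate $\theta$ of the source has mean exactly $\varepsilon$, and every other coordinate has mean exactly zero. Hence this source is at distance $D_\F=0$ from $Q_\theta$.

To check (i), partition the $n$ draws according to the row that they pick. With $x=D-Hv$, a given set partition with $j$ parts has probability $(x)_j/x^n$, where $(x)_j=x(x-1)\cdots(x-j+1)$. The rows are exchangeable. So, given the partition, its parts receive vectors distributed as the first $j$ rows of the matrix, and this law does not depend on $v$. It remains to bound the weights for complex $|v|<2$. We then have $y:=\operatorname{Re}x\ge2n$ and $|\operatorname{Im}x|\le2\sqrt n$. Hence $|x-i|\le(y-i)(1+4/n)^{1/2}$ for $0\le i<n$, and $|x|\ge y$. Summing over all set partitions of $[n]$,
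\[
\sum\frac{|(x)_j|}{|x|^n}\le e^2\sum\frac{(y)_j}{y^n}=e^2<8 .
\]
The equality holds because $\sum(y)_j=y^n$ is a polynomial identity.

To check (ii), let $X$ be the sum of the $D-k$ retained entries of column $\theta$. Counting the ways to complete the column shows that the likelihood ratio is
\begin{equation}\label{eq:lr}
\frac{\binom k{(k-X+\beta)/2}}{\binom k{(k-X)/2}}\cdot\frac{\binom D{D/2}}{\binom D{(D+\beta)/2}} .
\end{equation}
Apply Hoeffding's inequality for sampling without replacement \citep{Hoeffding63} to the $k$ deleted entries. It shows that $|X|\le\beta+2\sqrt{kL}$ with probability at least $1-2e^{-2L}$ under both laws. Since $k\ge H/L^2\ge\sqrt n/(2L^2)$,
\[
2\le\beta\le4c\,n^{1/4}L^{-3/2}\le6c\sqrt{k/L}.
\]
In particular $\sqrt{L/k}\le3c$. On the above set, the first fraction in \eqref{eq:lr} is a product of $\beta/2$ factors $(k-i)/(i+1)$ with $|i-k/2|\le C\sqrt{kL}$. Each factor is $1+O(\sqrt{L/k})$. Likewise, the second fraction is a product of $\beta/2$ factors of the form $1+O(\beta/D)$. So the logarithm of \eqref{eq:lr} is $O(\beta\sqrt{L/k}+\beta^2/D)=O(c)$, and (ii) holds.

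Lemmas \ref{lem:hide} and \ref{lem:fano} now give $\Risk_\delta\ge\Risk_0\ge\varepsilon_0/4$. This completes the proof of Theorem \ref{thm:lower}.\done

\begin{remark}\label{rem:improper}
Present $z$ as the labeled example $(Yz,Y)$, where $Y$ is an independent fair sign. Then $f_i$ is the zero-one loss of the $i$-th coordinate classifier. An arbitrary classifier $g$ has risk $(1-\E\bar g(z))/2$, where $\bar g(z)=(g(z)-g(-z))/2$. Let $\ell_\theta$ be the odd part of the target's likelihood ratio. It equals $\varepsilon z_\theta$, except in Case 4, where it equals $e^{-\varepsilon^2/2}\sinh(\varepsilon\langle u_\theta,X\rangle)$. The excess risk of $g$ is $\frac12\E_0\big[|\ell_\theta|\,|z_\theta-\bar g(z)|\big]$, where $\E_0$ refers to $\varepsilon=0$. For $\theta\ne\theta'$, the two excess risks therefore sum to at least
\[
\tfrac12\E_0\big[\min\{|\ell_\theta|,|\ell_{\theta'}|\}\,|z_\theta-z_{\theta'}|\big]\ge c\varepsilon .
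\]
So all the lower bounds also hold for learners that return arbitrary classifiers.
\end{remark}

\end{document}
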